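# Dual Approximation Error Sets the Effective Planning Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We study planning in a large Markov decision process with discount factor $\gamma$ and action set $A$. The planner has a simulator and $k$ basis matrices, which it can sample and evaluate, whose mixtures approximate each row of an optimal policy's visit matrix to within $\delta$ in $\ell_1$. We show that this error need not appear in the loss of the resulting policy. It scales the horizon instead. With values normalized to $[0,1]$, a joint primal-dual algorithm acts $\varepsilon$-optimally, for any $0<\varepsilon\le 1/2$, at a cost per decision of
$$n^{O\left(\left(1+\frac{\delta}{1-\gamma}\right)\log\frac1\varepsilon\right)},\qquad n=\max\Big\{k,\,|A|,\,\frac1{1-\gamma},\,\frac1\varepsilon\Big\}.$$
The cost is independent of the number of states, and is quasi-polynomial when $\delta=O(1-\gamma)$. The exponent is optimal up to a constant factor when $1-\gamma\le\delta\le2\gamma$, $\varepsilon\le1/16$ and $|A|=n$. By contrast, if an error $\delta$ is guaranteed only for value functions, or only for the visit distribution from one initial distribution, then reducing the loss to $\delta/8$ takes time exponential in $1/(1-\gamma)$ in the worst case.

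**Keywords:** Dynamic Programming, Visit Distributions, Approximation, Query Complexity

## 1. Introduction

Guarantees for approximate dynamic programming (DP) usually bound the error of the solution by a multiple of the approximation error of the basis (Tsitsiklis and Van Roy, 1997; de Farias and Van Roy, 2003; Lattimore et al., 2020). Running the algorithm for longer does not remove this term. For value functions the obstacle is intrinsic: planning can require exponentially many samples when all value functions are nearly linear (Du et al., 2020), and even when the optimal one is exactly linear (Weisz et al., 2021). One can ignore the basis and reach any accuracy by sparse sampling, but the cost is then exponential in the horizon $1/(1-\gamma)$ (Kearns et al., 2002).

Wang et al. (2008) proposed approximating a different object, the matrix of discounted visit distributions, which is a form of the successor representation of Dayan (1993). They represent it by a convex combination of stochastic basis matrices, so that the iterates stay bounded. Their approximation bound concerns the evaluation of a fixed policy and has the same form as the primal bound. They close by suggesting that joint primal-dual algorithms might give better approximation guarantees.

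Later analyses of dual approximation also retain an error term. Abbasi-Yadkori et al. (2019) and Banijamali et al. (2018) optimize over low dimensional families of visit distributions, with a loss that grows with the constraint violation of the comparator. For policy evaluation, van der Laan and Kallus (2026) need only approximate the target occupancy ratio, and their bound contains that approximation error.

In this paper we show that errors in the dual matrix can be corrected, and we determine the price of correcting them in two ranges of the error. Suppose that we have a simulator, and that each row of an optimal policy's visit matrix is within $\delta$ in $\ell_1$ of a mixture of basis rows. The mixture weights are unknown and may differ between rows. Nothing is assumed about other policies or about the transition model. We give an algorithm whose error falls by a constant factor with every $O(1+\delta/(1-\gamma))$ levels of nested simulation, each level having polynomial branching (Theorem 8). In effect, the horizon in the exponent of sparse sampling is multiplied by $\delta$.

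For $\delta\ge1-\gamma$, where a loss bound of the form $\delta/(1-\gamma)$ would be vacuous, we prove a matching lower bound for large action sets (Theorem 11). For $\delta\le(1-\gamma)^4/16$, a simpler algorithm reduces the loss to any fixed power of $\delta$ in time polynomial in $n$ (Theorem 9). Neither value functions nor single visit distributions can be corrected in this way (Theorem 12).

The closest precedent we know of is operator splitting value iteration (Rakhsha et al., 2022), in which the error of an approximate transition model determines an effective discount factor. That method needs a model for every action, solves the approximate model at each iteration, and sweeps the whole state space. Limited discrepancy search (Harvey and Ginsberg, 1995) has cost exponential in the number of mistakes of a given heuristic, but applies to deterministic trees. Our construction also draws on two ideas from optimal stopping: iterating on supersolutions (Chen and Glasserman, 2007) and trading accuracy against nesting depth (Chen and Goldberg, 2018).

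The main new ingredient is the update of Section 4. For an arbitrary policy, it maintains a supersolution of the on-policy equation that nearly equals an attainable value and hardly depends on the action. The approximation error of the basis enters the analysis only through its product with this small dependence on the action.

## 2. Preliminaries

We consider a Markov decision process (MDP) with finite state set $S$, finite action set $A$ and discount factor $0<\gamma<1$. Write $x=(s,a)$ for a state-action pair and $L=1/(1-\gamma)$ for the horizon. The MDP is specified by

- an $|S||A|\times|S|$ stochastic transition matrix $P$; and
- a reward vector $r$ with entries $r(x)\in[0,1]$.

As in Wang et al. (2008), a stationary policy is an $|S|\times|S||A|$ matrix $\Pi$, so that $(\Pi u)(s)$ is the average of $u(s,\cdot)$ under the policy. The matrix $\Xi^\top$ copies a state vector to pairs, $(\Xi^\top v)(s,a)=v(s)$, and hence $\Pi\Xi^\top=I$. We omit $\Xi^\top$ when no confusion can arise. Products, maxima and inequalities of vectors are entrywise.

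The *visit matrix* of $\Pi$ is the stochastic matrix
$$H_\Pi=(1-\gamma)\sum_{t\ge0}\gamma^t(P\Pi)^t,\qquad\text{so that}\qquad H_\Pi(I-\gamma P\Pi)=(1-\gamma)I. \tag{1}$$
We normalize all values by $1-\gamma$. Thus $q_\Pi=H_\Pi r$ and $v_\Pi=\Pi q_\Pi$ have entries in $[0,1]$, as do the optimal values $q^*$ and $v^*$. The on-policy operator is
$$\mathcal O_\Pi u=(1-\gamma)r+\gamma P\Pi u .$$

### 2.1 Planning with a Dual Basis

A *basis* consists of $k$ stochastic $|S||A|\times|S||A|$ matrices $\Upsilon^{(1)},\dots,\Upsilon^{(k)}$. For $0\le\delta\le2$ and $\alpha\ge0$, call the basis *$(\delta,\alpha)$-accurate* if for every state $s$ there are an action $a$, a stationary policy $\Pi^\dagger$ and a probability vector $w^\dagger$ such that, with $x=(s,a)$,
$$q_{\Pi^\dagger}(x)\ge v^*(s)-\alpha
\qquad\text{and}\qquad
\Big\|H_{\Pi^\dagger}(x,\cdot)-\sum_{i=1}^k w^\dagger(i)\,\Upsilon^{(i)}(x,\cdot)\Big\|_1\le\delta. \tag{2}$$
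We call $(a,\Pi^\dagger,w^\dagger)$ a *witness* for $s$. Witnesses are not known to the planner. Throughout, let
$$K=\delta L .$$
Roughly, $K$ counts the discounted time steps that the basis fails to explain.

If one convex combination of the basis matrices is within $\delta$ of an optimal visit matrix in every row, then the basis is $(\delta,0)$-accurate. The single matrix $I$ is $(2\gamma,0)$-accurate for every MDP. For another example, suppose that from every state an optimal policy spends at most $K_0$ expected discounted steps outside a known set of $k$ pairs. Then point masses on these pairs give an accurate basis with $\alpha=0$ and $K\le2K_0$, however large the rest of the MDP is.

A *planner* controls the MDP one decision at a time and may keep memory between decisions. It may call a simulator at any pair $x$, receiving $r(x)$ and a sample from $P(x,\cdot)$. It may also sample from any row of a basis matrix and evaluate any entry. Its *cost* is the largest number of such calls, real arithmetic operations and table lookups used for one decision. Its *loss* from $s$ is $v^*(s)$ minus its expected normalized return. Given a target accuracy $0<\varepsilon\le1/2$, put $n=\max\{k,|A|,L,1/\varepsilon\}$.

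Sections 3 to 5 describe the algorithm as if it operated on full vectors. There, a hat denotes an arbitrary estimate with entrywise error at most a tolerance $\xi$. Section 6 computes by sampling only those entries that are needed.

## 3. Dual Policy Improvement

We first show how a basis row can be used to search for a good policy. For a policy $\Pi$ and a vector $u$ on pairs, define the *slack*, the *centered vector* and the *spread* by
$$\ell=u-\mathcal O_\Pi u,\qquad g=u-\Xi^\top\Pi u,\qquad \operatorname{sp}(u)=\max_{s,a,a'}\big(u(s,a)-u(s,a')\big).$$
Note that $\Pi g=0$ and $\|g\|_\infty\le\operatorname{sp}(u)$. The following is a form of the performance difference identity (Kakade and Langford, 2002).

**Lemma 1** *Let $\Pi^\dagger$ be any policy, and let $h^\top$ be row $(s,a)$ of $H_{\Pi^\dagger}$. Then*
$$q_{\Pi^\dagger}(s,a)=(\Pi u)(s)+L\,h^\top(g-\ell).$$

**Proof** The definitions give $(1-\gamma)r=g-\ell+(\Xi^\top-\gamma P)\Pi u$. Multiplying (1) on the right by $\Xi^\top$ gives $H_{\Pi^\dagger}(\Xi^\top-\gamma P)=(1-\gamma)\Xi^\top$. Now apply $Lh^\top$ to the first equation. ■

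Suppose we have a rule that assigns a vector $u$ to any policy. The procedure $\mathrm{Improve}(x)$ uses the basis rows $\psi_i=\Upsilon^{(i)}(x,\cdot)$. It starts from uniform weights $w_1$ and performs the following steps for $t=1,\dots,T$, where $T=\lceil2\ln(2k)/\xi^2\rceil$.

1. Let $d_t=\sum_i w_t(i)\psi_i$. Let $\Pi_t$ choose $a'$ at $s'$ with probability proportional to $d_t(s',a')$, and uniformly if $d_t(s',\cdot)=0$.
2. Obtain the vector $u^{(t)}$ assigned to $\Pi_t$, with slack $\ell^{(t)}$ and centered vector $g^{(t)}$.
3. Estimate $G_t(i)=\psi_i^\top g^{(t)}$ for each $i$, and clip the estimate to $[-1,1]$. Calling the result $\hat G_t(i)$, set $w_{t+1}(i)\propto w_t(i)\exp(\xi\hat G_t(i))$.

This is exponential weighting of specialists (Freund et al., 1997), applied to advantages in the manner of Even-Dar et al. (2009).

**Lemma 2** *Let $(a,\Pi^\dagger,w^\dagger)$ be a witness for $s$, and let $h^\top$ be row $(s,a)$ of $H_{\Pi^\dagger}$. Suppose that every round of $\mathrm{Improve}(s,a)$ has $\operatorname{sp}(u^{(t)})\le\omega\le1$ and $h^\top\ell^{(t)}\ge-\sigma$. Then*
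$$\max_{t,a'}u^{(t)}(s,a')\ \ge\ v^*(s)-\alpha-K\omega-L(\sigma+3\xi).$$

**Proof** Since $|G_t(i)|\le1$, the clipped estimates still have error at most $\xi$. For any sequence of gains in $[-1,1]$, exponential weighting with step $\xi$ has regret at most $(\ln k)/\xi+\xi T/2$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). This is at most $\xi T$.

Because $\Pi_t$ is the conditional distribution of $d_t$ and $\Pi_tg^{(t)}=0$, we have $w_t^\top G_t=d_t^\top g^{(t)}=0$. Hence the average $\bar g=\frac1T\sum_tg^{(t)}$ satisfies $\psi_i^\top\bar g\le3\xi$ for all $i$. By (2) and $\|\bar g\|_\infty\le\omega$, it follows that $h^\top\bar g\le3\xi+\delta\omega$. Averaging Lemma 1 over $t$ gives
$$v^*(s)-\alpha\le\frac1T\sum_t(\Pi_tu^{(t)})(s)+L(3\xi+\delta\omega+\sigma),$$
which implies the result. ■

Two obvious choices of $u$ fail. The choice $u=q_\Pi$ has zero slack, but its spread can be of order one, leaving an error of order $K$. An estimate of $v^*$ with error $e$ has zero spread, but its slack can be of order $-e$, leaving an error of order $Le$. To turn an error $e$ into a smaller one, we need spread of order $e/K$ together with essentially nonnegative slack. We also need a policy that nearly attains $u$.

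## 4. A Joint Primal-Dual Update

We obtain these three properties by updating a pair $(u,z)$. The vector $u$, on pairs, is the one supplied to Improve. The vector $z$, on states, records values that the planner knows how to attain.

### 4.1 The Update Operator

Fix a policy $\Pi$. The update takes $u$, two state vectors $z,m\in[0,1]^S$, and a step size $0<\eta\le1/2$. Here $m$ will be the current estimate of $v^*$. Let $\ell$ be the slack of $u$, and define
$$\bar z=\max\{z,m\},\qquad p=\min\big\{1,\max\{0,\hat\ell/(2\eta)\}\big\},$$
$$B=\Big\{(s,a):\ u(s,a)\le\max\big\{m(s),\,\max_{a'}u(s,a')\big\}-4\eta\Big\}.$$
The pairs in $B$ are those whose values lag and must be raised.

A *trial* from a given pair produces a sign and a payoff, by repeating the following steps at the current pair $x=(s,a)$.

1. If $x\in B$, stop with sign $+1$ and payoff $\bar z(s)$.
2. Otherwise, with probability $p(x)$, stop with sign $-1$ and payoff $\bar z(s)$.
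3. Otherwise, with probability $1-\gamma$, stop with sign $0$ and payoff $r(x)$.
4. Otherwise, draw the next pair from row $x$ of $P\Pi$.

Let $f_+(x)$ and $f_-(x)$ be the probabilities of the signs $+1$ and $-1$ from $x$. Let $f=f_+-f_-$ be the expected sign and $y$ the expected payoff. On $B$ we have $f_+=1$, $f_-=0$ and $y=\bar z$. Outside $B$,
$$f_+=(1-p)\gamma P\Pi f_+,\qquad f_-=p+(1-p)\gamma P\Pi f_-,\qquad y=p\bar z+(1-p)\mathcal O_\Pi y. \tag{3}$$
We require the estimates to satisfy $|\hat f|\le1$, $\hat f=1$ on $B$, and $0\le\hat y\le1$, as sample averages do. The update is
$$u'=u+\eta\hat f,\qquad z'(s)=\max\Big\{\bar z(s),\ \max_a\hat y(s,a)\Big\}. \tag{4}$$

Step 2 lowers $u$ only where there is slack to spend, so the slack stays essentially nonnegative.

**Lemma 3** *The slack $\ell'$ of $u'$ satisfies $\ell'\ge\min\{\ell,0\}-2\xi$.*

**Proof** We have $\ell'=\ell+\eta(\hat f-\gamma P\Pi\hat f)$. On $B$ the added term is nonnegative, since $\hat f=1$ there. Outside $B$, (3) gives $f-\gamma P\Pi f=-p(1+\gamma P\Pi f)\ge-2p$. Hence $\ell'\ge\ell-2\eta p-2\eta\xi$. The result follows from $2\eta p\le\max\{\ell+\xi,0\}$ and $2\eta\le1$. ■

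The next lemma is the central step. Although the update may raise $u$, it always improves the bound on $u-z$, up to estimation error.

**Lemma 4** *If $u\le z+\Delta$ and $\eta\le\Delta$, then $u'\le z'+\Delta-\eta/3+2L\xi$.*

**Proof** Both $m(s)$ and $\max_{a'}u(s,a')$ are at most $\bar z(s)+\Delta$. Therefore $u-y\le\Delta-4\eta$ on $B$.

Next, $(1-p)\ell\le2\eta p+\xi$ everywhere. This is immediate where $p=1$, and where $p<1$ it follows from $\hat\ell\le2\eta p$. Writing $u=pu+(1-p)(\ell+\mathcal O_\Pi u)$ and using (3), we obtain, outside $B$,
$$\begin{aligned}
u-y&=p(u-\bar z)+(1-p)\ell+(1-p)\gamma P\Pi(u-y)\\
&\le p(\Delta+2\eta)+\xi+(1-p)\gamma P\Pi(u-y).
\end{aligned}$$
Let $\phi=u-y-(\Delta-4\eta)f_+-(\Delta+2\eta)f_-$. Then $\phi\le0$ on $B$, and $\phi\le\xi+(1-p)\gamma P\Pi\phi$ outside $B$. Considering the largest entry of $\phi$ shows that $\phi\le L\xi$. That is,
$$u-y\le(\Delta-4\eta)f_++(\Delta+2\eta)f_-+L\xi. \tag{5}$$

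By (4), $z'\ge\frac23\bar z+\frac13(y-\xi)$ and $u'\le u+\eta(f_+-f_-)+\eta\xi$. Combining these with $u-\bar z\le\Delta$ and (5) yields
$$\begin{aligned}
u'-z'&\le\tfrac23\Delta+\tfrac13\big[(\Delta-4\eta)f_++(\Delta+2\eta)f_-\big]+\eta(f_+-f_-)+2L\xi\\
&=\Delta-\tfrac\eta3(f_++f_-)-\tfrac\Delta3(1-f_+-f_-)+2L\xi .
\end{aligned}$$
Since $\eta\le\Delta$ and $f_++f_-\le1$, the result follows. ■

### 4.2 The Iteration

Set
$$\kappa=\frac1{600(1+K)},\qquad \beta_j=(1-\kappa)^j,\qquad \eta_j=12\kappa\beta_j=12(\beta_j-\beta_{j+1}).$$
Let $J$ be the least integer with $\beta_J\le\varepsilon/8$, and let $\xi=\beta_J/(20LJ)$. Then $\beta_J\ge\varepsilon/16$ and $J=O((1+K)\ln(1/\varepsilon))$. Also $\kappa J\ge7/8$, because $\beta_J\ge1-\kappa J$.

The algorithm builds state vectors $m_0,\dots,m_J$ from $m_0=0$, by alternating two steps.

**Primal Step.** Given $m_0,\dots,m_{j-1}$ and a policy $\Pi$, a *chain of length $j$* for $\Pi$ starts from $u_0=1$ and $z_0=0$. For each $i<j$ it obtains $(u_{i+1},z_{i+1})$ by applying (4) to $(u_i,z_i)$, with $m=m_i$ and $\eta=\eta_i$.

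**Dual Step.** To define $m_{j+1}(s)$, run $\mathrm{Improve}(s,a)$ for every action $a$. In each round, build a new chain of length $j$ for the current policy and supply its last vector $u_j$. Let $m_{j+1}(s)$ be the largest of $m_j(s)$ and the numbers $z_j(s)$ from all these chains.

## 5. Convergence Analysis

We first check that the state vectors are attainable, and then show that the spread decreases geometrically along every chain.

**Lemma 5** *Let $j\le J$, and let $c$ be $m_j$ or the vector $z_j$ of any chain. From each state $s$, the history dependent policy constructed below has value at least $c(s)-j\xi$. In particular, $c\le v^*+j\xi$.*

**Proof** For $j=0$, act arbitrarily. For the inductive step, an entry of $m_{j+1}$ or $z_{j+1}$ at $s$ equals $m_j(s)$, or an entry $z_j(s)$, or an estimate $\hat y(s,a)$. In the first two cases, use the corresponding policy of index $j$.

In the last case, carry out the trial from $(s,a)$ in the MDP itself, omitting step 3, which discounting accounts for. If the trial stops at a state $s'$, switch before acting to the policy for the larger of $z_j(s')$ and $m_j(s')$. The resulting value satisfies the equations for $y$, with $\bar z$ replaced by a vector that is at least $\bar z-j\xi$. It is therefore at least $y(s,a)-j\xi\ge\hat y(s,a)-(j+1)\xi$. ■

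**Lemma 6** *For every policy, every chain of length $j\le J$ satisfies the following.*

*(a) The slack of $u_j$ is at least $-2j\xi$.*

*(b) $u_j\le z_j+\beta_j$.*

*(c) If $m_i\ge v^*-4\beta_i$ for all $i<j$, then $\operatorname{sp}(u_j)\le144\kappa\beta_j$.*

**Proof** The slack of $u_0$ is $(1-\gamma)(1-r)\ge0$, so (a) follows from Lemma 3. Part (b) holds for $j=0$. It is preserved by Lemma 4, because $\eta_i\le\beta_i$ and
$$\eta_i/3-2L\xi=4\kappa\beta_i-\beta_J/(10J)\ge\kappa\beta_i .$$

Part (c) is trivial for $j=0$, so let $j\ge1$ and fix $x=(s,a)$. Write $B_i$ for the set used in update $i$. Since $B_0$ is empty, there is a last index $i<j$ with $x\notin B_i$. At this index,
$$u_i(x)>\max_{a'}u_i(s,a')-4\eta_i\qquad\text{and}\qquad u_i(x)>v^*(s)-4\beta_i-4\eta_i. \tag{6}$$
Update $i$ changes each entry by at most $\eta_i$. Every later update raises the entry at $x$ by the full step size, and raises no entry by more. The first inequality in (6) therefore gives
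$$\max_{a'}u_j(s,a')-u_j(x)\le6\eta_i. \tag{7}$$

It remains to show that $i$ is recent. The step sizes with indices $i+1,\dots,j-1$ sum to $12(\beta_i-\beta_j)-\eta_i$. By the second inequality in (6), and since $6\eta_i\le\beta_i$,
$$u_j(x)\ge v^*(s)-4\beta_i-6\eta_i+12(\beta_i-\beta_j)\ge v^*(s)+7\beta_i-12\beta_j .$$
On the other hand, (b) and Lemma 5 give $u_j(x)\le v^*(s)+j\xi+\beta_j\le v^*(s)+2\beta_j$. Hence $\beta_i\le2\beta_j$, and the right side of (7) is at most $12\eta_j=144\kappa\beta_j$. ■

Thus accurate estimates of $v^*$ make the spread small. By Lemma 2, a small spread in turn produces a more accurate estimate.

**Theorem 7** *If the basis is $(\delta,\alpha)$-accurate, then $m_J\ge v^*-\max\{\varepsilon/2,\,2\alpha\}$.*

**Proof** Clearly $m_0\ge v^*-4\beta_0$. Suppose that $j<J$, that $m_i\ge v^*-4\beta_i$ for all $i\le j$, and that $\alpha\le2\beta_j$. Fix $s$, and consider the run of Improve at the action of its witness. By Lemma 6, we may apply Lemma 2 with $\omega=144\kappa\beta_j$ and $\sigma=2j\xi$. Here
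$$K\omega\le\beta_j/4\qquad\text{and}\qquad L(\sigma+3\xi)\le5LJ\xi\le\beta_j/4 .$$
So some chain in this run has $\max_{a'}u_j(s,a')\ge v^*(s)-\frac52\beta_j$. By Lemma 6(b),
$$m_{j+1}(s)\ge v^*(s)-\tfrac72\beta_j\ge v^*(s)-4\beta_{j+1}.$$

If the induction reaches $J$, then $m_J\ge v^*-4\beta_J\ge v^*-\varepsilon/2$. Otherwise it stops at an index $j$ with $\alpha>2\beta_j$, and then $m_J\ge m_j\ge v^*-4\beta_j\ge v^*-2\alpha$. ■

## 6. Planning in Large State Spaces

The iteration has only $J$ levels, and each entry can be estimated from polynomially many entries of the previous level. This removes the dependence on $|S|$.

### 6.1 Sampled Updates

We compute an entry only when it is requested, and store it for reuse. On-demand evaluation of a global iteration is also used by Cetin et al. (2025) for stochastic packing.

**Theorem 8** *There is a planner that, given $\delta$ and $0<\varepsilon\le1/2$, has cost*
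$$n^{O\left(\left(1+\frac{\delta}{1-\gamma}\right)\ln\frac1\varepsilon\right)}$$
*and has loss at most $2\alpha+\varepsilon$ from every state whenever the basis is $(\delta,\alpha)$-accurate. The implied constant is absolute, and the planner does not need to know $\alpha$.*

**Proof** The planner follows the policy of Lemma 5 for $m_J$. Note that $J$, $T$, $1/\xi$ and $R=\lceil L\ln(2/\xi)\rceil$ are all $n^{O(1)}$.

*Estimates.* Call each scalar estimate made anywhere in the full iteration a *node*. Give every node its own random seed, which includes the randomness of its simulator and basis calls. A node averages $N_0$ independent samples, as follows.

- For $\hat\ell(x)$, draw $x'$ from row $x$ of $P\Pi$ and use $u(x)-(1-\gamma)r(x)-\gamma u(x')$.
- For $\hat f(x)$ or $\hat y(x)$, run a trial, and return zero if it makes $R$ transitions. The bias is at most $\gamma^R\le\xi/2$.
- For $\hat G_t(i)$, draw $x'$ from $\psi_i$ and use $g^{(t)}(x')$. The node is the average before clipping.

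The step sizes sum to at most $12$, so $|u|\le13$ in every chain and all samples lie in $[-27,27]$. By Hoeffding's inequality, given the earlier nodes, a node has error above $\xi$ with probability at most $\zeta=2\exp(-N_0\xi^2/6000)$.

*Cost.* Let $c_j$ bound the cost of one entry of $m_j$, and of one entry of $u_j$ or $z_j$ in a chain whose mixture weights are already known. Evaluating the chain's policy at a state costs $O(k|A|)$.

An entry of $u_{j+1}$ or $z_{j+1}$ uses $(nN_0)^{O(1)}$ entries of $u_j$, $z_j$ and $m_j$. An entry of $m_{j+1}$ uses $|A|$ runs of Improve. Their rounds are executed in order with the weights stored, so together they also use $(nN_0)^{O(1)}$ entries of index $j$ from chains with known weights. Hence $c_{j+1}\le(nN_0)^{O(1)}c_j$.

One decision involves at most $J$ switches of policy, since each switch lowers the index. The cost per decision is therefore at most $N=(nN_0)^{O(J)}$. Take $N_0=n^C$. Then $\ln N=O(CJ\ln n)$, whereas $\ln(1/\zeta)\ge n^{C-O(1)}$. A large enough absolute constant $C$ gives $\zeta RN\le\varepsilon/8$ and $N=n^{O(J)}$.

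*Loss.* Define an ideal table from the same seeds by processing all nodes in order of dependence. Apply each node's sampling routine to the ideal values of the earlier nodes. If the result has error above $\xi$, call the node *bad* and replace the result by the exact quantity being estimated. The ideal table always meets the requirements of Sections 3 to 5. By Lemma 5 and Theorem 7, its policy has loss at most $\max\{\varepsilon/2,2\alpha\}+J\xi$.

Given all other seeds, a node is bad with probability at most $\zeta$. Whether the actual planner requests the node during its first $R$ decisions does not depend on that node's own seed. Thus the expected number of bad nodes requested in these decisions is at most $\zeta RN$. If there are none, every requested node takes its ideal value, and the two policies can be coupled to agree for $R$ steps. The actual loss is therefore at most
$$\max\{\varepsilon/2,2\alpha\}+J\xi+\zeta RN+\gamma^R\le2\alpha+\varepsilon .\qquad■$$

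With the uninformative basis $I$, Theorem 8 gives cost $n^{O(L\ln(1/\varepsilon))}$, as for sparse sampling. With $\delta=O(1-\gamma)$, the cost is polynomial for each fixed $\varepsilon$ and is $n^{O(\ln n)}$ in general. The allowance $\alpha$ means that the basis may describe a nearly optimal policy. This suboptimality is only doubled, with no factor of $L$ or $k$.

### 6.2 Small Approximation Error

When $\delta$ is much smaller than $1-\gamma$, eliminating poor actions controls the spread well enough, and each level gains a power of $\delta$.

**Theorem 9** *If the basis is $(\delta,0)$-accurate for a given $0<\delta\le(2L)^{-4}$, then loss $\varepsilon$ from every state can be achieved at cost $n^{O(1+\ln(1/\varepsilon)/\ln(1/\delta))}$.*

**Proof** Set $\xi=\varepsilon/(80L^2)$. We construct vectors $q_j$ with $\|q_j-q^*\|_\infty\le e_j$, starting from $q_0=0$ and $e_0=1$. Call $a$ *admissible* at $s$ if $q_j(s,a)\ge\max_{a'}q_j(s,a')-2e_j$. Every optimal action is admissible, and every admissible action has $v^*(s)-q^*(s,a)\le4e_j$. Let $\tau(s,a)$ be $a$ if $a$ is admissible, and a fixed maximizer of $q_j(s,\cdot)$ otherwise.

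Given $\Pi$, let $\Pi'$ draw $a$ from $\Pi$ and play $\tau(s,a)$. Supply Improve with the vector $u(s,a)=q_{\Pi'}(s,\tau(s,a))$. Summing the discounted action gaps gives $v^*-4Le_j\le u\le v^*$, so $\operatorname{sp}(u)\le\min\{1,4Le_j\}$. Since $\Pi u=v_{\Pi'}$, the slack vanishes on admissible pairs. A witness row is supported on optimal pairs when $\alpha=0$. Hence Lemma 2 applies with $\sigma=0$.

Run $\mathrm{Improve}(s,a)$ for all $a$, estimate every entry $u^{(t)}(s,a')$, and take the largest estimate. The result is within $4KLe_j+3L\xi+\xi$ of $v^*(s)$. One estimated backup $(1-\gamma)r+\gamma P(\cdot)$ of this state vector gives $q_{j+1}$, with
$$e_{j+1}=4\delta L^2e_j+5L\xi\le\sqrt\delta\,e_j+5L\xi .$$
Thus $e_j\le\delta^{j/2}+10L\xi$. After $\lceil2\ln(8L/\varepsilon)/\ln(1/\delta)\rceil$ levels the error is at most $\varepsilon/(4L)$, and the greedy policy has loss at most $\varepsilon/2$. Since $8L\le1/\delta$, the number of levels is $O(1+\ln(1/\varepsilon)/\ln(1/\delta))$.

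Every estimate here is an average of sampled transitions, truncated rollouts of $\Pi'$, or differences of two such rollouts. An entry of $q_{j+1}$ therefore uses $(nN_0)^{O(1)}$ entries of $q_j$. The cost and coupling arguments of Theorem 8 apply, and add at most $\varepsilon/4$ to the loss. ■

## 7. Lower Bounds

We now bound the exponent from below, and show that the matrix assumption cannot be replaced by its primal or vector counterpart. All of the bounds use a variant of the tree construction of Kearns et al. (2002).

Let $|A|\ge2$. The states are the nodes of a complete $|A|$-ary tree of depth $D\ge1$, together with absorbing states $s_-$ and $s_+$. At an internal node, action $a$ leads to child $a$ with probability $\lambda>0$, and to $s_-$ otherwise. One leaf is *marked* and leads to $s_+$, while the other leaves lead to $s_-$. The reward is $1$ at the marked leaf and at $s_+$, and $0$ elsewhere. The optimal value of the root is $(\gamma\lambda)^D$.

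**Lemma 10** *Suppose that the basis does not depend on the mark. If a planner limited to $N$ simulator calls per decision attains half the optimal value of the root for every choice of mark, then*
$$N\ge\frac{|A|^D-2}{2D}. \tag{8}$$
*The same holds if the rewards are scaled by a positive constant, or if the marked leaf leads to $s_-$.*

**Proof** In every variant, the value is proportional to the probability of reaching the marked leaf, whose optimum is $\lambda^D$. Run the planner on the tree with no mark. Let $W$ contain the leaves it queries in its first $D$ decisions and the leaf it reaches, if any. Then $|W|\le DN+1$.

Couple each marked run to this one, using the same randomness. In particular, use the same $D$ coins to decide whether the real transitions stay in the tree. The runs agree until the marked leaf is queried or reached. So a marked run reaches its leaf only if all $D$ coins succeed and the leaf belongs to $W$. Averaged over marks, this has probability at most $\lambda^D(DN+1)/|A|^D$, which must be at least $\lambda^D/2$. ■

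**Dual Matrix Representation.** We choose $\lambda$ so that the time spent in the tree just fits within the approximation error.

**Theorem 11** *Let $|A|\ge2$ and $0<\delta\le2\gamma$, and suppose that*
$$D=\left\lfloor\frac{\ln(1/(2\varepsilon))}{\ln(1+2/K)}\right\rfloor\ge1 .$$
*Any planner with loss at most $\varepsilon$ on all MDPs with a $(\delta,0)$-accurate basis of two matrices satisfies (8). The same holds for a single basis matrix, with $1/(2\varepsilon)$ replaced by $(1-\gamma)/(2\varepsilon)$ in the definition of $D$.*

**Proof** Let $\rho=K/(K+2)$ and $\lambda=\rho/\gamma$. The condition $\delta\le2\gamma$ ensures that $\lambda\le1$. Fix an action $a_1$, and take an optimal policy that plays $a_1$ at $s_-$ and $s_+$. Let row $x$ of $\Upsilon^{\pm}$ put mass $1-\gamma$ on $x$ and mass $\gamma$ on $(s_\pm,a_1)$.

From any pair, the probability of being in the tree after $t\ge1$ steps is at most $\lambda^t$. Apart from the term at time zero, each row of the visit matrix therefore puts mass at most $(1-\gamma)\rho/(1-\rho)=\delta/2$ on the tree. Moving this mass to $(s_-,a_1)$ produces a mixture of the two basis rows. Hence the basis is $(\delta,0)$-accurate. The optimal value of the root is $\rho^D\ge2\varepsilon$, and Lemma 10 applies.

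For the last claim, let the marked leaf lead to $s_-$ and delete $s_+$. Then $\Upsilon^-$ alone is $(\delta,0)$-accurate, and the optimal value is $(1-\gamma)\rho^D$. ■

If $1-\gamma\le\delta\le2\gamma$ and $\varepsilon\le1/16$, then $D\ge\lfloor(K/2)\ln(1/(2\varepsilon))\rfloor\ge1$. So when $|A|=n$, Theorems 8 and 11 show that the worst case cost of planning with a $(\delta,0)$-accurate basis of $k\ge2$ matrices is
$$n^{\Theta\left(\frac{\delta}{1-\gamma}\ln\frac1\varepsilon\right)} .$$
Similarly, $1+2/K\le3/\delta$ for $\delta\le1$. Hence the exponent of Theorem 9 is optimal up to a constant factor when, in addition to its hypotheses, $\delta\le2\gamma$, $\varepsilon\le\delta/6$ and $|A|=n$. In both ranges the exponent is that of sparse sampling with the discount factor
$$\rho=\frac{\delta}{\delta+2(1-\gamma)}$$
in place of $\gamma$. At $\delta=2\gamma$, the guarantee given by the uninformative basis, this is $\gamma$ itself.

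**Primal and Dual Vector Representations.** A small error in either of these representations does not shorten the horizon.

**Theorem 12** *Let $|A|\ge2$, $L\ge2$, $0<\delta\le1$ and $D=\lfloor L/2\rfloor$. Under either of the following guarantees, a planner whose loss, averaged over the initial distribution, is always at most $\delta/8$ satisfies (8).*

*(a) The value function $q_\Pi$ of every policy is within $\delta$ of a known vector in the max norm.*

*(b) The discounted visit distribution of an optimal policy from the initial distribution is within $\delta$ of a known distribution in $\ell_1$.*

**Proof** Take $\lambda=1$, and note that $\gamma^D\ge1-D/L\ge1/2$. For (a), start at the root and multiply the rewards by $\delta$. Every value is then within $\delta$ of zero, while the optimal value is at least $\delta/2$. For (b), start at the root with probability $\delta/2$, and at $s_-$ otherwise. An optimal visit distribution is then within $\delta$ of the point mass at $(s_-,a_1)$, while the optimal value is at least $\delta/4$. In both cases the planner must attain half the optimal value of the root, and Lemma 10 applies. ■

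For example, take $\delta=1-\gamma$ and $\varepsilon=\delta/8$, with $k$ and $|A|$ fixed. The matrix guarantee permits planning at cost $L^{O(\ln L)}$, whereas either guarantee in Theorem 12 requires cost $2^{\Omega(L)}$.

The choice of norm is essential here. Wang et al. (2008) measure a matrix error only through its product with $r$. In the construction for (a), every stochastic matrix has error at most $\delta$ in that sense. Accuracy in $\ell_1$ is a stronger requirement, since it holds against all bounded test vectors. These include the successively smaller centered vectors that our iteration generates.

## 8. Conclusion

We have shown that, given a simulator, an $\ell_1$ error $\delta$ in the rows of the optimal visit matrix need not limit the quality of the policy. It can be removed by nested simulation of depth $O((1+\delta/(1-\gamma))\ln(1/\varepsilon))$, and the resulting exponent is optimal for large action sets when $\delta\ge1-\gamma$. This gives a precise sense in which a joint primal-dual method improves on the approximation guarantee of its basis. It also identifies an advantage of the dual matrix over both value functions and single visit distributions.

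The results concern complexity, and the constants are far from practical. The algorithm needs a simulator that can be started at any pair, and an upper bound on $\delta$. Two gaps remain. For a fixed number of actions, the logarithms of our upper and lower bounds differ by a factor of order $\ln n$. For $(2L)^{-4}<\delta<1/L$, the exponents differ by a factor of up to order $\ln L$. In particular, we do not know whether fully polynomial planning is possible with two actions when $\delta$ is of order $1-\gamma$.
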